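\documentclass{article}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newcommand{\C}{\mathbb{C}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\OO}{\mathcal{O}}
\DeclareMathOperator{\lct}{lct}
\DeclareMathOperator{\Jac}{Jac}
\DeclareMathOperator{\ini}{in}

\title{The Log Canonical Threshold of the Big Diagonal\\ for Arbitrarily Many Points in the Plane}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The ideal of the big diagonal in $(\C^2)^n$ is generated by bivariate Vandermonde determinants. Its log canonical threshold governs the singularities of Haiman's isospectral Hilbert scheme and of the boundary of the Hilbert scheme of points. In this paper we determine the threshold for every $n$. Scala conjectured that it equals $(2n-2)/d_n$, where $d_n$ is the least degree of a generator. We prove this when $n$ is not a triangular number. When $n\ge3$ is triangular the conjecture is false, and we find the correct value. It follows that the isospectral Hilbert scheme is canonical exactly for $n\le7$ and log canonical exactly for $n\le8$, as Scala also conjectured. The proof adapts an analysis of Vandermonde minors that Belkin and Sinha used for Gaussian mixtures with arbitrarily close means. Additionally, we obtain the exact threshold of the Vandermonde determinant of $\mathbb{P}^2$ in every degree, and the exponent of the probability that $n$ random planar Gaussians are nearly linearly dependent.
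\end{abstract}

\section{Introduction}

The configurations of $n$ points $p_i=(x_i,y_i)$ in which two points coincide form the big diagonal of $(\C^2)^n$. Its ideal $J_n$ is a central object in Haiman's proof of the $n!$ conjecture~\cite{haiman01}. Haiman showed that $J_n$ is generated by the determinants
\[
\Delta_\Lambda=\det\left(x_i^{\alpha_1}y_i^{\alpha_2}\right)_{1\le i\le n,\ \alpha\in\Lambda},\qquad \Lambda\subset\mathbb{Z}_{\ge0}^2,\quad |\Lambda|=n,
\]
and that its blow-up, the isospectral Hilbert scheme $B^n$, is normal and Gorenstein. The basic measure of how small these determinants can be simultaneously is the log canonical threshold $\lct(J_n)$. It is the supremum of all $c$ for which $(\sum|\Delta_\Lambda|^2)^{-c}$ is locally integrable, where the sum runs over a finite set of generators.

For points on a line the big diagonal is a hyperplane arrangement and the threshold is $2/n$; see~\cite{mustata06} for general hyperplane arrangements. The planar problem was taken up by Scala~\cite{scala15}, motivated by a question of Haiman~\cite{haiman04}. He showed that $B^n$ is canonical if and only if $\lct(J_n)>1$, and log canonical if and only if $\lct(J_n)\ge1$. He proved that $\lct(J_n)\le(2n-2)/d_n$, where $d_n$ is the least degree of a $\Delta_\Lambda$. With computer assistance he obtained $\lct(J_n)>1$ for $n\le5$ and $\lct(J_n)\ge1$ for $n=6,7$. He then made three conjectures. The first says that his upper bound is always an equality. The second says that $B^n$ is canonical exactly for $n\le7$ and log canonical exactly for $n\le8$. The third restates the first for the boundary of the Hilbert scheme, by means of a theorem of Song~\cite{song14}.

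In a related direction, the threshold of a single determinant of this kind defines Berman's notion of Gibbs stability~\cite{berman13}. Fujita~\cite{fujita16} computed it for the projective line, and Fujita and Odaka~\cite{fo18} compared it with other stability invariants of Fano varieties.

In this paper we settle Scala's three conjectures. We show that $\lct(J_n)=c_n$ for all $n\ge2$, where
\begin{equation}\label{eq:cn}
c_n=\begin{cases}
\dfrac{1}{d_n}\left(2n-2-\dfrac{2}{2k+1}\right)&\text{if } n=\dfrac{(k+1)(k+2)}{2}\text{ for some }k\ge1,\\[3mm]
\dfrac{2n-2}{d_n}&\text{otherwise.}
\end{cases}
\end{equation}
The values for $n=2,\ldots,11$ are
\[
2,\quad \tfrac53,\quad \tfrac32,\quad \tfrac43,\quad \tfrac65,\quad \tfrac{12}{11},\quad 1,\quad \tfrac{16}{17},\quad \tfrac{31}{35},\quad \tfrac56 .
\]
Thus the second conjecture is true, and the first and third give the correct value precisely at the non-triangular numbers.\footnote{The failure at $n=3$ can be seen directly. Near a curvilinear scheme of length three, the boundary of the Hilbert scheme is the discriminant of a cubic. Its threshold is $5/6$, while the conjectured value is $1$.} As far as we know, neither this formula nor the one for $\mathbb{P}^2$ in Corollary~\ref{cor:single} was known before. Our argument is specific to dimension two, and we make no claim about points in higher dimension.

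The starting point is the work of Belkin and Sinha~\cite{bs10} on learning Gaussian mixtures. To bound the norm of a signed mixture from below, they expand its Fourier transform at the origin, which produces a Vandermonde matrix. They express the distance from one column to the span of the others through minors, so that the other nodes may collide freely. They then descend from a large derivative to the function, one order at a time. We use both devices. A ratio of minors converts a near dependence among columns into a curve that is determined by some of the points and passes close to the next one. Descent through derivatives controls the order of vanishing along such curves. In the plane the minors do not factor, and these estimates alone are not sharp. The key point is to apply them to a degeneration that is symmetric in all $n$ points, where partial collisions cannot occur.

We also note the other ideas that we borrow. The symmetric degeneration comes from the standard tie-breaking argument of birational geometry; equivariant statements of this type appear in~\cite{zhuang21}. Our use of symmetry resembles the uniform position principle~\cite{harris80}. Combining differentiation with B\'ezout's theorem is familiar from zero estimates such as Dyson's lemma~\cite{ev84}.

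\section{Outline of the argument}

In this section we fix notation and describe the proof informally. List the monomials in the order $1,x,y,x^2,xy,y^2,x^3,\ldots$. Then $d_n$ is the sum of the degrees of the first $n$ of them. Let $k$ be the degree of the $n$th monomial, and put
\[
N_k=\frac{(k+1)(k+2)}2,\qquad \lambda_n=\frac{d_n}{2n-2}.
\]
So $N_{k-1}<n\le N_k$, and $n$ is triangular when $n=N_k$, in which case $d_n=2kn/3$. The number $\lambda_n$ is half the average degree of the first $n-1$ nonconstant monomials. It is therefore nondecreasing in $n$. Note that $c_n\lambda_n\le1$.

Let $K_j=\C(x_1,y_1,\ldots,x_j,y_j)$ and $K=K_n$. A divisorial valuation $v$ is the order of vanishing along a prime divisor on a smooth variety that maps birationally to $\C^{2n}$. Its log discrepancy $A(v)$ is one plus the order of the Jacobian of this map along the divisor. For an ideal $\mathfrak a$ we write $v(\mathfrak a)=\min_{f\in\mathfrak a}v(f)$. We use the standard formula
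\[
\lct(\mathfrak a)=\min_v A(v)/v(\mathfrak a),
\]
in which the minimum is attained on any log resolution. One may think of $v$ as describing a set of configurations of volume $\epsilon^{2A(v)}$ on which each function $f$ has size $\epsilon^{v(f)}$.

The upper bound on $\lct(J_n)$ comes from an explicit valuation. The lower bound has the following steps.

\textbf{Step 1.} (Reduction to a symmetric valuation). The threshold is computed by a valuation invariant under the symmetric group $S_n$. All distances between the points then have the same order of magnitude, and so do the areas of all triangles.

\textbf{Step 2.} (Reduction to general position). An affine change of coordinates makes all these distances and areas of order one. Its contributions to $A(v)$ and to the determinants are explicit, and they account for Formula~\eqref{eq:cn}.

\textbf{Step 3.} (Bound in general position). The rescaled points may still lie near conics, cubics or other curves. We show that this never lowers the ratio $A(v)/v(J_n)$ below $c_n$.

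Step 3 is the core of the paper, and we summarize it separately.
\begin{enumerate}
\item Let $e_j$ measure how close the $j$th point is to a curve determined by the earlier points. Each $e_j$ adds to $A(v)$ (Lemma~\ref{lem:cost}).
\item Replace each point by a disc of radius $\epsilon^s$. The valuation of the Vandermonde determinant is an integral over $s$ of a sum of orders of vanishing on these discs (Lemma~\ref{lem:integral}).
\item For $n\ge8$ the integrand is at most $\lambda_n$ times the number of $j$ with $e_j>s$ (Theorem~\ref{thm:core}).
\end{enumerate}
For $4\le n\le7$ the threshold exceeds one, and several determinants must be used together. These cases are treated in Appendix~\ref{app:small}.

\section{Main Results}

We first carry out the two reductions. We then prove matching lower and upper bounds for the threshold.

\begin{lemma}[Reduction to a symmetric valuation]\label{lem:sym}
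Let $\mathfrak a$ be a nonzero proper homogeneous ideal of $\C[x_1,y_1,\ldots,x_n,y_n]$ that is stable under $S_n$. There is an $S_n$-invariant divisorial valuation $v$ with $A(v)=\lct(\mathfrak a)\,v(\mathfrak a)$.
\end{lemma}
\begin{proof}
We use the connectedness theorem~\cite[Theorem 5.48]{km98}. It concerns a proper birational map $\pi$ from a smooth variety $Z$ to a normal variety, and a $\mathbb{Q}$-divisor $\Theta$ on $Z$ with simple normal crossings. If $\pi_*\Theta$ is effective and $-(K_Z+\Theta)$ is $\pi$-nef, then the union of the components of $\Theta$ with coefficient at least $1$ is connected near each fibre of $\pi$.

Take an $S_n$-equivariant log resolution $\pi:Z\to\C^{2n}$ of $\mathfrak a$ by blow-ups. Let $D_i$ be the components of its normal crossing divisor, with log discrepancies $A_i$, and write $\mathfrak a\OO_Z=\OO_Z(-\sum m_iD_i)$. We may assume that distinct $D_i$ in one orbit are disjoint. Indeed, after blowing up all strata in order of increasing dimension, two components meet only if they come from nested strata. Since $\mathfrak a$ is homogeneous, its threshold is the minimum of $A_i/m_i$ over the $D_i$ that meet $\pi^{-1}(0)$.

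Choose an invariant effective $\mathbb{Q}$-divisor $\sum f_iD_i$ whose negative is $\pi$-ample. Ampleness is an open condition, so we may assume that $f_i/A_i$ takes different values on different orbits. Let $\delta>0$ be small and rational. Among the $D_i$ meeting $\pi^{-1}(0)$, the ratio $A_i/(m_i+\delta f_i)$ then attains its minimum $c$ on exactly one orbit, and this orbit also minimizes $A_i/m_i$.

The connectedness theorem applies to
\[
\Theta=\sum_i\big(c(m_i+\delta f_i)-A_i+1\big)D_i .
\]
It shows that the union of this orbit is connected near $\pi^{-1}(0)$. Its members are disjoint and all meet $\pi^{-1}(0)$, so there is only one. Take $v$ to be the order along it.
\end{proof}

From now on $n\ge3$ and $v$ is an $S_n$-invariant divisorial valuation, unless stated otherwise. Let $\OO\subset K$ be its valuation ring, $t$ a uniformizer and $\kappa\supset\C$ the residue field. A bar denotes reduction modulo $t$. Exchanging $x$ and $y$ if necessary, we have
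\[
a:=v(x_i-x_j)\le v(y_i-y_j)\qquad\text{for all } i\ne j .
\]
The determinants $\det(p_j-p_i,p_l-p_i)$ with $i,j,l$ distinct have a common valuation, which we write as $2a+\theta$. Both $a$ and $\theta$ are nonnegative. Let $\beta\in\OO$ be the average of the slopes $\beta_{ij}=(y_i-y_j)/(x_i-x_j)$, which is fixed by $S_n$. Define new coordinates on the plane by
\[
X=\frac{x-x_1}{t^{a}},\qquad Y=\frac{y-y_1-\beta(x-x_1)}{t^{a+\theta}},
\]
and let $q_i=(X_i,Y_i)$ be the point $p_i$ in these coordinates.

\begin{lemma}[Reduction to general position]\label{lem:normal}
The points $q_i$ lie in $\OO^2$, the $\bar X_i$ are distinct, and no three of the $\bar q_i$ are collinear. If $\Lambda$ is a set of $n$ monomials whose degrees add up to $d$ and whose degrees in $y$ add up to $d_y$, then
\begin{equation}\label{eq:weights}
v(J_n)\le d\,a+d_y\,\theta+v\big(\Delta_\Lambda(q_1,\ldots,q_n)\big).
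\end{equation}
\end{lemma}
\begin{proof}
Two slopes with a common index differ by $\pm\det(p_j-p_i,p_l-p_i)/((x_j-x_i)(x_l-x_i))$, which has valuation $\theta$. Hence all slopes are congruent to $\beta$ modulo $t^\theta$. It follows that $Y_i=(x_i-x_1)(\beta_{1i}-\beta)/t^{a+\theta}\in\OO$ for $i\ge2$, while $q_1=0$. The differences $X_i-X_j$ and the determinants $\det(q_j-q_i,q_l-q_i)$ are units by construction.

The polynomials $t^aX$ and $t^{a+\theta}Y$ lie in $\OO[x,y]$. By multilinearity, $t^{da+d_y\theta}\Delta_\Lambda(q)$ is therefore an $\OO$-linear combination of generators of $J_n$.
\end{proof}

We regard a polynomial in $K[x,y]=K[X,Y]$ as a function on the plane. The gradient $\nabla$ and the Jacobian determinant $\Jac$ refer to $X,Y$, and the valuation of a vector is the least valuation of an entry. For $4\le j\le n$ put
\begin{align*}
e_j&=\sup_f\ \big\{v(f(q_j))-v(\nabla f(q_j))\big\},\\
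\hat e_j&=\sup_{f,g}\ \big\{v(f(q_j))+v(g(q_j))-v(\Jac(f,g)(q_j))\big\}.
\end{align*}
Here $f,g$ range over nonconstant elements of $K_{j-1}[x,y]$, with $\Jac(f,g)\neq0$ in the second line. Write $E=e_4+\cdots+e_n$.

\begin{lemma}[Cost of lying near a curve]\label{lem:cost}
We have $0\le e_4\le\cdots\le e_n$ and $e_j\le\hat e_j$. Moreover,
\[
A(v)\ \ge\ (2n-2)a+(n-2)\theta+\sum_{j=4}^n\hat e_j\ \ge\ (2n-2)a+(n-2)\theta+E .
\]
\end{lemma}
\begin{proof}
Let $X',Y'\in K_3[x,y]$ be the affine coordinates with origin $p_1$ and basis $p_2-p_1$, $p_3-p_1$. By Lemma~\ref{lem:normal} they differ from $X,Y$ by an element of $GL_2(\OO)$, so they may be used in the definitions of $e_j$ and $\hat e_j$. Taking $f=X'$ gives $e_j\ge0$. Taking $g=X'$ or $g=Y'$ gives $\hat e_j\ge e_j$. The transposition of $j$ and $j+1$ fixes $K_{j-1}$, which gives $e_j\le e_{j+1}$.

Let $g_1,\ldots,g_{2n}\in K$ have nonzero Jacobian determinant $G$ with respect to $x_1,y_1,\ldots,x_n,y_n$. The form $\bigwedge_i dg_i/g_i$ has at most a simple pole along the divisor of $v$. This means that
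\[
A(v)\ge\sum_i v(g_i)-v(G).
\]
Take $g_{2j-1},g_{2j}$ to be the values at $p_j$ of two polynomials in $K_{j-1}[x,y]$. The Jacobian matrix is then block triangular, so the right side splits into one term for each $j$.

For $j=1,2,3$ use the pairs $(x,y)$, $(x-x_1,y-y_1)$ and $(x-x_1,\,y-y_1-\beta_{12}(x-x_1))$. They contribute at least $0$, $2a$ and $2a+\theta$. For $j\ge4$ the supremum of the contribution is $2a+\theta+\hat e_j$, because the Jacobian of $(X,Y)$ with respect to $(x,y)$ is $t^{-2a-\theta}$.
\end{proof}

We call $U\subset K[x,y]$ a \emph{staircase} if it is spanned by finitely many monomials and, together with $x^iy^j$, contains every $x^{i'}y^{j'}$ with $j'\le j$ and $i'+j'\le i+j$. The same monomials in $X,Y$ also form a basis of $U$, and the change of basis is triangular. If $\dim U=m\le n$, let $z(U)$ be the valuation of the determinant of these monomials in $X,Y$ at $m$ of the points $q_i$. By symmetry, the choice of points does not matter.

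The span $V_m$ of the first $m$ monomials is a staircase. When $n=N_k$, so is the space $V_n^*$ obtained from $V_n$ by replacing $y^k$ with $x^{k+1}$. We can now prove the lower bound.

\begin{theorem}[Lower bound]\label{thm:lower}
For all $n\ge2$ we have $\lct(J_n)\ge c_n$.
\end{theorem}
\begin{proof}
The ideal $J_2$ defines a linear subspace of codimension two, so its threshold is $2$. The cases $4\le n\le7$ are in Appendix~\ref{app:small}. Let $n=3$ or $n\ge8$. By Lemmas~\ref{lem:sym} and~\ref{lem:cost} it is enough to show that
\begin{equation}\label{eq:goal}
c_n\,v(J_n)\le(2n-2)a+(n-2)\theta+E .
\end{equation}
We have $z(V_n)\le\lambda_nE$, and also $z(V_n^*)\le\lambda_nE$ when $n$ is triangular. For $n\ge8$ this is Theorem~\ref{thm:core} below. For $n=3$ both determinants are units by Lemma~\ref{lem:normal}.

Suppose that $n=N_{k-1}+h$ with $1\le h\le k$. For the first $n$ monomials, the total degree in $x$ exceeds the total degree in $y$ by $h(k+1-h)\ge k$. So~\eqref{eq:weights} gives
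\[
v(J_n)\le d_na+\tfrac12(d_n-k)\theta+\lambda_nE .
\]
Since $d_n\le k(n-1)$, we have $\frac12c_n(d_n-k)=(n-1)(1-k/d_n)\le n-2$. This proves~\eqref{eq:goal}.

Suppose that $n=N_k$. Applying~\eqref{eq:weights} to $V_n$ and to $V_n^*$ gives
\begin{align*}
v(J_n)&\le d_na+\tfrac12d_n\theta+\lambda_nE,\\
v(J_n)&\le(d_n+1)a+(\tfrac12d_n-k)\theta+\lambda_nE .
\end{align*}
Put $w=2/((2k+1)c_n)$. Then $0<w<1$, because $(2k+1)c_n\ge3(2n-3)/n\ge3$. Average the two bounds with weights $1-w$ and $w$. Since $c_n(d_n+w)=2n-2$ and $c_n(\frac12d_n-kw)=n-2$, we obtain~\eqref{eq:goal}.
\end{proof}

The upper bound is obtained by placing all points in a small rectangle whose position and direction are free.

\begin{lemma}[Upper bound]\label{lem:upper}
For all $n\ge2$ we have $\lct(J_n)\le c_n$.
\end{lemma}
\begin{proof}
Use as coordinates $x_1$, $y_1$, the slope $\beta_{12}$, the differences $\xi_i=x_i-x_1$ for $i\ge2$, and $\eta_i=y_i-y_1-\beta_{12}\xi_i$ for $i\ge3$. The map from these coordinates to $\C^{2n}$ is polynomial and birational, with Jacobian $\pm\xi_2$. Let $v$ be the monomial valuation giving integer weights $a$ to each $\xi_i$ and $b$ to each $\eta_i$. Then
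\[
A(v)=na+(n-2)b .
\]
Set $\xi_1=\eta_1=\eta_2=0$. Each generator of $J_n$ is a combination, with polynomial coefficients, of the determinants $\Delta_\Lambda$ evaluated at the points $(\xi_i,\eta_i)$. Hence $v(J_n)\ge S(a,b)$, where $S(a,b)$ is the sum of the $n$ smallest values of $a\alpha_1+b\alpha_2$ over $\alpha\in\mathbb{Z}_{\ge0}^2$, counted with multiplicity.

The choice $a=b=1$ gives Scala's bound $(2n-2)/d_n$. If $n=N_k$, take $a=k$ and $b=k+1$. Monomials of degree at most $k$ have weight at most $k(k+1)$, and all others have weight at least $k(k+1)$. So $S(a,b)=(2k+1)d_n/2$, while $A(v)=(2k+1)(n-1)-1$. The ratio is $c_n$.
\end{proof}

Together, Theorem~\ref{thm:lower} and Lemma~\ref{lem:upper} give our main result.

\begin{theorem}\label{thm:main}
For every $n\ge2$, the log canonical threshold of the big diagonal in $(\C^2)^n$ is the number $c_n$ in~\eqref{eq:cn}.
\end{theorem}

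We now draw the consequences for Hilbert schemes and for the projective plane.

\begin{corollary}\label{cor:hilb}
Let $\Sigma$ be a smooth complex algebraic surface and $n\ge2$.
\begin{enumerate}
\item At a point of $\Sigma^n$ whose largest group of coinciding coordinates has size $m\ge2$, the threshold of the big diagonal is $c_m$.
\item The isospectral Hilbert scheme of $\Sigma$ is canonical if and only if $n\le7$. It is log canonical if and only if $n\le8$.
\item The boundary divisor of the Hilbert scheme $\Sigma^{[n]}$ has threshold $c_n/2$.
\end{enumerate}
\end{corollary}
\begin{proof}
The local threshold is the minimum of $\lct(J_{m'})$ over the sizes $m'\ge2$ of the groups~\cite[(2.6)]{scala15}. This also shows that $\lct(J_m)$ is nonincreasing in $m$, and the first claim follows. The second follows from the criterion quoted in the Introduction~\cite[Corollary 2.3 and Remark 2.4]{scala15}, since $c_7>c_8=1>c_9$. The threshold of the boundary is half that of the big diagonal by~\cite[Proposition 4.3.5]{song14}; see~\cite[Section 2.4]{scala15}.
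\end{proof}

\begin{corollary}\label{cor:single}
Let $k\ge1$ and $n=N_k$, and let $s_1,\ldots,s_n$ be a basis of the forms of degree $k$ on $\mathbb{P}^2$. The divisor of $\det(s_j(p_i))$ on $(\mathbb{P}^2)^n$ has threshold $\frac3k\left(1-\frac2n\right)$.
\end{corollary}
\begin{proof}
Every configuration can be moved into an affine chart. So we need the threshold of $\Delta=\Delta_\Lambda$ on $\C^{2n}$, where $\Lambda$ consists of all monomials of degree at most $k$. The claimed value is $c=(2n-4)/d_n$. The valuation of Lemma~\ref{lem:upper} with $(a,b)=(0,1)$ has $A(v)=n-2$ and $v(\Delta)\ge d_n/2$, which gives the upper bound.

For an invariant valuation, $v(\Delta)=d_na+\frac12d_n\theta+z(V_n)$. We also have $c\,z(V_n)\le E$. This follows from Theorem~\ref{thm:core} if $k\ge3$, from~\eqref{eq:small} if $k=2$, and from $z(V_3)=0$ if $k=1$. Lemmas~\ref{lem:sym} and~\ref{lem:cost} now give the lower bound.
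\end{proof}

\subsection{Bound for Points in General Position}\label{sec:core}

In this section we prove the estimate on which Theorem~\ref{thm:lower} rests. Before the formal statement we describe the idea. Fix a scale, and sort the polynomials in a staircase by the order to which they appear to vanish at the points at that scale. Differentiation lowers this order, and B\'ezout's theorem shows that no dimension is lost until the order reaches one. High orders are therefore rare. When they do occur, repeated differentiation produces a curve of low degree near all the points. Such a curve is determined by a few of the points, and every remaining point pays for being near it.

Fix an irrational $s>0$. For $F\in K[X,Y]$ write
\[
F(X_i+\xi,Y_i+\eta)=\sum_\alpha F_{i,\alpha}\,\xi^{\alpha_1}\eta^{\alpha_2},\qquad
\omega_i(F)=\min_\alpha\big(v(F_{i,\alpha})+|\alpha|s\big),\qquad
\omega(F)=\min_i\omega_i(F).
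\]
These numbers do not change if $X,Y$ are replaced by the coordinates $X',Y'$ from the proof of Lemma~\ref{lem:cost}. If $F\ne0$, then $\omega(F)\in\mathbb{Z}+\mu s$ for a unique integer $\mu\ge0$, which we call the \emph{type} of $F$.

If $\omega(F)\ge\mu s$, define an $n$-tuple of binary forms over $\kappa$ by
\[
\ini_\mu(F)=\Big(\sum_{|\alpha|=\mu}\bar F_{i,\alpha}\,\xi^{\alpha_1}\eta^{\alpha_2}\Big)_{1\le i\le n}.
\]
Its $i$th component is nonzero exactly when $\omega_i(F)=\mu s$. For a finite-dimensional subspace $W\subset K[X,Y]$, let $T_\mu(W)$ be the $\kappa$-vector space of all $\ini_\mu(F)$ with $F\in W$ and $\omega(F)\ge\mu s$. It is nonzero exactly when $W$ has an element of type $\mu$.

For a staircase $U$, let $U'$ be the span of the monomials whose product with $X$ lies in $U$. This is again a staircase. It contains $\partial_XU$ and $\partial_YU$, and $U'+XU'\subset U$.

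\begin{theorem}[Bound in general position]\label{thm:core}
Let $n\ge8$. Let $V=V_n$, or let $n$ be triangular and $V=V_n^*$. Then $z(V)\le\lambda_nE$.
\end{theorem}
\begin{proof}
Let $r(s)$ be the number of $j$ with $e_j>s$, so that $E=\int_0^\infty r(s)\,ds$. Put $\tau_\mu=\dim T_\mu(V)$. By Lemma~\ref{lem:integral} it is enough to show that
\begin{equation}\label{eq:scale}
\sum_\mu\mu\tau_\mu\le\lambda_n\,r(s)
\end{equation}
for every irrational $s>0$.

Let $M$ be the largest $\mu$ with $\tau_\mu>0$. If $M=0$ there is nothing to prove. If $M=1$, the left side is $n-\tau_0$, which is at most $r(s)$ by Lemma~\ref{lem:rank}. This suffices because $\lambda_n\ge\lambda_8=1$.

Assume that $M\ge2$, and let $m$ be the largest degree occurring in $V$. Then $n\ge N_{m-1}$, so $m^2<4n$. By Lemma~\ref{lem:degree} we have $m\ge2M$, and hence $n\ge N_{2M-1}$.

If $\mu\ge2$ and $\tau_\mu>0$, Lemmas~\ref{lem:derivative} and~\ref{lem:multiply} give $\tau_\mu\le\dim T_{\mu-1}(V')<\tau_{\mu-1}$. Thus $\tau_\mu+\mu$ is nonincreasing for $1\le\mu\le M$. By Chebyshev's sum inequality, $\sum_{\mu=1}^M(\mu-\frac{M+1}2)(\tau_\mu+\mu)\le0$. As $\sum_{\mu\ge1}\tau_\mu=n-\tau_0$, this says that
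\begin{equation}\label{eq:cheb}
\sum_\mu\mu\tau_\mu\le\frac{M+1}2(n-\tau_0)-\frac{M(M^2-1)}{12}.
\end{equation}

Let $U$ be obtained from $V$ by applying the operation $U\mapsto U'$ a total of $M-1$ times, and put $\rho=\dim T_0(U)$. We need three facts about $\rho$.
\begin{itemize}
\item Repeated use of Lemma~\ref{lem:derivative} gives $T_1(U)\ne0$. So $\rho<\dim U$, and $r(s)\ge n-\rho$ by Lemma~\ref{lem:rank}.
\item Repeated use of Lemma~\ref{lem:multiply} gives $\tau_0\ge\rho+M-1$.
\item The space $V$ contains every monomial of degree less than $m$, except possibly $y^{m-1}$. Since $M+1<m$, it contains $x^{M-1}y^2$. So $U\supset V_6$, and $\rho\ge5$ by Lemma~\ref{lem:lines}.
\end{itemize}
Substituting the last two facts in~\eqref{eq:cheb}, we get
\[
\sum_\mu\mu\tau_\mu\le(n-\rho)\,Q,\qquad Q=\frac{M+1}2-\frac{(M^2-1)(M+6)}{12(n-5)} .
\]
By the first fact, \eqref{eq:scale} follows once we check that $Q\le\lambda_n$. Recall that $\lambda_n$ is nondecreasing and that $n\ge N_{2M-1}$.

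If $M=2$, then $n\ge10$ and $Q=\frac32-\frac2{n-5}$. For $n=10,11,12$ the values of $Q$ are $\frac{11}{10},\frac76,\frac{17}{14}$, and those of $\lambda_n$ are $\frac{10}9,\frac65,\frac{14}{11}$. For $13\le n\le15$ we have $Q\le\frac{13}{10}<\frac43=\lambda_{13}$. For larger $n$ we use $\lambda_{16}=\frac32$.

If $M=3$, then $n\ge21$ and $Q=2-\frac6{n-5}$. For $n\le25$ we have $Q\le\frac{17}{10}<\frac74=\lambda_{21}$. For larger $n$ we use $\lambda_{26}=2$.

If $M=4$, then $n\ge36$ and $Q=\frac52-\frac{25}{2(n-5)}$. For $n\le38$ we have $Q<\frac{12}5=\lambda_{36}$. For larger $n$ we use $\lambda_{39}=\frac{48}{19}>\frac52$.

If $M\ge5$, then $Q<\frac{M+1}2\le\frac{2M-1}3<\lambda_{N_{2M-1}}\le\lambda_n$.
\end{proof}

\subsection{Minors of Confluent Vandermonde Matrices}

In this section we prove the two facts about minors that were used above. Applying the functionals $F\mapsto F_{i,\alpha}$ to a basis of monomials gives a confluent Vandermonde matrix. We give the functional $(i,\alpha)$ the weight $|\alpha|s$. The first lemma says that a largest weighted minor selects a good basis.

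\begin{lemma}\label{lem:cramer}
Let $W$ be a $K$-vector space of dimension $m$. Let $\ell_1,\ldots,\ell_N$ be functionals spanning its dual, with real weights $w_1,\ldots,w_N$. Let $S$ be a set of $m$ indices minimizing $v(\det(\ell_r)_{r\in S})+\sum_{r\in S}w_r$, and let $(F_r)_{r\in S}$ be the basis dual to $(\ell_r)_{r\in S}$. Then every $F=\sum_{r\in S}b_rF_r$ satisfies
\[
\min_{1\le r\le N}\big(v(\ell_r(F))+w_r\big)=\min_{r\in S}\big(v(b_r)+w_r\big).
\]
If $W$ and the functionals are defined over a subfield of $K$, then so are the $F_r$.
\end{lemma}
\begin{proof}
By Cramer's rule, $\ell_{r'}(F_r)$ is up to sign a ratio of two minors. The denominator is the minor of $S$, and the numerator is obtained from it by replacing $r$ with $r'$. Minimality of $S$ gives $v(\ell_{r'}(F_r))+w_{r'}\ge w_r$, which proves that the left side is at least the right. The opposite inequality holds because $\ell_r(F)=b_r$ for $r\in S$. The last claim is clear.
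\end{proof}

\begin{lemma}\label{lem:integral}
Every finite-dimensional subspace $W\subset K[X,Y]$ satisfies $\sum_\mu\dim T_\mu(W)=\dim W$. Every staircase $U$ of dimension at most $n$ satisfies
\[
z(U)=\int_0^\infty\sum_\mu\mu\dim T_\mu(U)\,ds .
\]
\end{lemma}
\begin{proof}
Apply Lemma~\ref{lem:cramer} to the Taylor coefficients, and let $\mu_r$ be the order of the functional $r\in S$. Suppose that $\omega(\sum b_rF_r)\ge\mu s$. The terms with $\mu_r\ne\mu$ have $\omega>\mu s$, because $s$ is irrational, so they do not contribute to $\ini_\mu$. The other terms have $b_r\in\OO$, and their tuples $\ini_\mu(F_r)$ are linearly independent by duality. So $\dim T_\mu(W)$ is the number of $r\in S$ with $\mu_r=\mu$. This proves the first claim.

For a staircase $U$, compute the minors in its basis of monomials in $X,Y$. Let $\psi(s)$ be the minimum that defines $S$, for any $s\ge0$. The function $\psi$ is continuous and piecewise linear. At irrational $s$ its slope is $\sum_{r\in S}\mu_r=\sum_\mu\mu\dim T_\mu(U)$.

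All entries of the matrix lie in $\OO$. The functionals $(1,\alpha)$, with $\alpha$ ranging over the exponents of $U$, give a unitriangular minor. Hence $\psi(0)=0$. For large $s$ only functionals of order zero are selected, so $\psi(s)=z(U)$.
\end{proof}

The next lemma turns a dependence among the columns into a curve determined by earlier points.

\begin{lemma}\label{lem:rank}
Let $U\supset V_3$ be a staircase of dimension at most $n$. If $\rho=\dim T_0(U)$ is less than $\dim U$, then $e_j>s$ for all $j>\rho$.
\end{lemma}
\begin{proof}
By Lemma~\ref{lem:lines} we have $3\le\rho<n$. Let $W$ be the space of polynomials in $U$ that vanish at $q_1,\ldots,q_\rho$. Lemma~\ref{lem:pattern} gives $T_0(W)=0$. Since $\dim W\ge\dim U-\rho$, Lemma~\ref{lem:integral} forces $T_\mu(W)=T_\mu(U)$ for all $\mu\ge1$. One of these spaces is nonzero. By Lemma~\ref{lem:pattern} again, some nonzero $F\in W$ has $\omega_{\rho+1}(F)=\omega(F)$.

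We next find such a polynomial with coefficients in $K_\rho$. Put $\omega'=\min_{i\le\rho}\omega_i$. The space $W$ is defined over $K_\rho$, and so are the Taylor coefficients at the first $\rho$ points in the coordinates $X',Y'$. Lemma~\ref{lem:cramer} provides a basis $F_r\in K_\rho[x,y]$ of $W$ with
\[
\omega'\Big(\sum b_rF_r\Big)=\min_r\big(v(b_r)+\omega'(F_r)\big)\qquad\text{for all } b_r\in K .
\]
If $\omega_{\rho+1}(F_r)>\omega'(F_r)$ for every $r$, then $\omega_{\rho+1}(F)>\omega'(F)\ge\omega(F)$, a contradiction. So some $f=F_r$ has $\omega_{\rho+1}(f)\le\omega'(f)$. By symmetry $\omega_i(f)=\omega_{\rho+1}(f)$ for all $i>\rho$. Therefore $\omega_{\rho+1}(f)=\omega(f)$.

The type $\mu$ of $f$ is positive, since $T_0(W)=0$. Take derivatives with respect to $X',Y'$. Some derivative of $f$ of order $\mu$ has valuation $\omega(f)-\mu s$ at $q_{\rho+1}$. Write it as a first derivative of a derivative $g\in K_\rho[x,y]$ of order $\mu-1$. Since $s$ is irrational, $v(g(q_{\rho+1}))>\omega(f)-(\mu-1)s$. Hence
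\[
e_{\rho+1}\ge v(g(q_{\rho+1}))-v(\nabla g(q_{\rho+1}))>s .
\]
The $e_j$ are nondecreasing, so the lemma follows.
\end{proof}

\subsection{Near Dependence of Random Gaussians}

In this section we return to the setting of~\cite{bs10}. Let $\varphi_i$ be the Gaussian density on $\R^2$ with mean $p_i$ and covariance $\sigma^2I$. Let $G$ be the Gram determinant of $\varphi_1,\ldots,\varphi_n$ in $L^2$. It is the product over $j$ of the least squared norm of a signed mixture $\varphi_j+\sum_{i<j}w_i\varphi_i$.

\begin{theorem}\label{thm:gauss}
Fix $n\ge2$ and $\sigma>0$, and let the means be independent and uniform in $[-1,1]^2$. Then $\Pr(G\le\epsilon)=\epsilon^{c_n/2+o(1)}$ as $\epsilon\to0$.
\end{theorem}
\begin{proof}
The inner product of $\varphi_i$ and $\varphi_j$ is a constant times $\exp(-\|p_i-p_j\|^2/4\sigma^2)$. Expanding $\exp(\langle p_i,p_j\rangle/2\sigma^2)$ and using the Cauchy--Binet formula, we get
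\begin{equation}\label{eq:cb}
G=C\prod_ie^{-\|p_i\|^2/2\sigma^2}\sum_\Lambda\frac{\Delta_\Lambda^2}{\prod_{\alpha\in\Lambda}\alpha!\,(2\sigma^2)^{|\alpha|}} .
\end{equation}
On bounded sets, $G$ is thus at least a constant times the sum of the squares of finitely many real generators of $J_n$. The real log canonical threshold is at least the complex one~\cite{saito07}; that is, this sum raised to the power $-c/2$ is locally integrable on $\R^{2n}$ for $0<c<c_n$. Markov's inequality gives $\Pr(G\le\epsilon)=O(\epsilon^{c/2})$.

For the other direction, take the weights $a,b$ used in Lemma~\ref{lem:upper}. Consider the event that $|\beta_{12}|\le1$, $|\xi_i|\le\delta^a$ and $|\eta_i|\le\delta^b$ for all $i$. For small $\delta$ its probability is at least a constant times $\delta^{na+(n-2)b}$. On this event a rigid motion, which preserves $G$, moves all means into a rectangle $|x|\le3\delta^a$, $|y|\le\delta^b$. Then~\eqref{eq:cb} gives $G=O(\delta^{2S(a,b)})$. Since $na+(n-2)b=c_nS(a,b)$, the result follows.
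\end{proof}

\newpage
\appendix
\section*{Appendix}
\section{Proofs of the Auxiliary Lemmas}

We keep the notation of Section~\ref{sec:core}. A polynomial in $\OO[X,Y]$ is \emph{primitive} if its reduction is nonzero.

\begin{lemma}\label{lem:pattern}
Let $U$ be a staircase, $u\in T_\mu(U)$ and $\sigma\in S_n$. There is $u'\in T_\mu(U)$ such that, for every $i$, the forms $u_i$ and $u'_{\sigma(i)}$ involve exactly the same monomials. In particular:
\begin{enumerate}
\item if $T_\mu(U)\ne0$, then for each $i$ it has an element with nonzero $i$th component;
\item if $\rho=\dim T_0(U)$, then no nonzero vector in $T_0(U)$ vanishes in $\rho$ coordinates.
\end{enumerate}
\end{lemma}
\begin{proof}
Let $\sigma$ act on $K[x,y]$ through the coefficients. It preserves $U$. Since it fixes $\beta$ and multiplies $t$ by a unit, it takes $X-X_i$ and $Y-Y_i$ to unit multiples of $X-X_{\sigma(i)}$ and $Y-Y_{\sigma(i)}$. Hence $v((\sigma F)_{\sigma(i),\alpha})=v(F_{i,\alpha})$. If $u=\ini_\mu(F)$, take $u'=\ini_\mu(\sigma F)$.

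Claim 1 is immediate. For claim 2, a subspace of $\kappa^n$ of dimension $\rho$ projects injectively to some set of $\rho$ coordinates. By symmetry, $T_0(U)$ projects injectively to every such set.
\end{proof}

\begin{lemma}\label{lem:lines}
Let $(m,R)$ be one of $(3,3)$, $(5,4)$, $(6,5)$, $(10,7)$, and let $n\ge R$. Then evaluation at any $R$ of the points maps $V_m\cap\OO[X,Y]$ onto $\OO^R$. In particular, $\dim T_0(V_m)\ge R$.
\end{lemma}
\begin{proof}
For each of the $R$ points we need a polynomial that is a unit there and vanishes at the others. By Lemma~\ref{lem:normal}, a line through two points is a unit at every other point, and so is the vertical line $X-X_i$ through one point. Take respectively one line, a line times a vertical line, two lines, and three lines. The last claim holds because $\ini_0(F)=(\bar F(\bar q_i))_i$ for $F\in\OO[X,Y]$.
\end{proof}

\begin{lemma}\label{lem:degree}
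Let $n\ge4$. If $F$ is primitive of type $\mu$, then $\omega(F)\ge\mu s$ and $\deg F\ge2\mu$.
\end{lemma}
\begin{proof}
All $F_{i,\alpha}$ lie in $\OO$, and the minimum defining $\omega(F)$ is attained at order $\mu$. So $\omega(F)\ge\mu s$. This forces $v(F_{i,\alpha})>0$ whenever $|\alpha|<\mu$. Thus $\bar F$ has multiplicity at least $\mu$ at every $\bar q_i$. There are infinitely many smooth conics through $\bar q_1,\ldots,\bar q_4$. Choose one that is not a component of $\bar F$. B\'ezout's theorem gives $2\deg\bar F\ge4\mu$.
\end{proof}

\begin{lemma}\label{lem:derivative}
Let $U$ be a staircase of polynomials of degree at most $m$, where $m^2<4n$. Then $\dim T_\mu(U)\le\dim T_{\mu-1}(U')$ for all $\mu\ge2$.
\end{lemma}
\begin{proof}
If $\omega(F)\ge\mu s$, then $\omega(\partial_XF)\ge(\mu-1)s$ and $\ini_{\mu-1}(\partial_XF)=\partial_\xi\ini_\mu(F)$. The same holds for $\partial_Y$ and $\partial_\eta$. So $\partial_\xi$ and $\partial_\eta$ map $T_\mu(U)$ to $T_{\mu-1}(U')$. We show that one of them is injective.

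Suppose not. The kernel of $\partial_\eta$ consists of tuples $(b_i\xi^\mu)_i$. By Lemma~\ref{lem:pattern}, no $b_i$ vanishes identically on this kernel. Since $\kappa$ is infinite, there is $F\in U$ with $\ini_\mu(F)=(b_i\xi^\mu)_i$ and all $b_i\ne0$. Likewise there is $G\in U$ with $\ini_\mu(G)=(b_i'\eta^\mu)_i$ and all $b_i'\ne0$.

The minima defining $\omega_i(F)$ and $\omega_i(G)$ are each attained by a single term. This remains true when $s$ is replaced by a nearby rational $s'>0$. Let $R$ be a complete discrete valuation ring extending $\OO$ and containing $t^{s'}$. The polynomials
\[
F_i=t^{-\mu s'}F\big(q_i+t^{s'}(\xi,\eta)\big),\qquad G_i=t^{-\mu s'}G\big(q_i+t^{s'}(\xi,\eta)\big)
\]
lie in $R[\xi,\eta]$ and reduce to $b_i\xi^\mu$ and $b'_i\eta^\mu$. These reductions form a regular sequence, so $R[[\xi,\eta]]/(F_i,G_i)$ is free of rank $\mu^2$ over $R$. Therefore $F$ and $G$ have at least $\mu^2$ isolated common zeros reducing to $\bar q_i$, counted with multiplicity. The $\bar q_i$ are distinct. B\'ezout's bound for isolated zeros gives $4n\le n\mu^2\le m^2$, a contradiction.
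\end{proof}

\begin{lemma}\label{lem:multiply}
Let $U$ be a staircase of dimension at most $n$, and let $\mu\ge0$. If $T_\mu(U')\ne0$, then $\dim T_\mu(U)>\dim T_\mu(U')$.
\end{lemma}
\begin{proof}
If $\ini_\mu(F)=(u_i)_i$, then $\ini_\mu(XF)=(\bar X_iu_i)_i$. Suppose that $T_\mu(U)=T_\mu(U')$. Since $XU'\subset U$, this space is stable under $(u_i)\mapsto(\bar X_iu_i)$. The $\bar X_i$ are distinct, so the space is the direct sum of its $n$ components. Each is nonzero by Lemma~\ref{lem:pattern}. Hence $n\le\dim T_\mu(U')\le\dim U'<\dim U\le n$, a contradiction.
\end{proof}

\section{Four to Seven Points}\label{app:small}

Here we complete the proof of Theorem~\ref{thm:lower}. Let $4\le n\le7$. In each case we show that $c_nv(J_n)$ is at most the lower bound for $A(v)$ in Lemma~\ref{lem:cost}.

Let $U\supset V_3$ be a staircase of degree at most $3$ and dimension at most $n$. By Lemma~\ref{lem:degree}, only types $0$ and $1$ occur in $U$. So Lemma~\ref{lem:integral} gives
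\begin{equation}\label{eq:defect}
z(U)=\int_0^\infty\big(\dim U-\dim T_0(U)\big)\,ds .
\end{equation}
If $\dim T_0(U)\ge R\ge3$ for all $s$, then by Lemma~\ref{lem:rank} the integrand is at most the number of $j$ with $R<j\le\dim U$ and $e_j>s$. With Lemma~\ref{lem:lines} this yields, whenever the dimension is at most $n$,
\begin{equation}\label{eq:small}
z(V_4)\le e_4,\qquad z(V_5)\le e_5,\qquad z(V_6)\le e_6,\qquad z(V_6^*)\le e_5+e_6 .
\end{equation}

We also use an extension step. Suppose that $V_m\cap\OO[X,Y]$ maps onto $\OO^n$ under evaluation. Then one can adjoin a monomial of $V_m$ to the first $n-1$ monomials so that the determinant at $q_1,\ldots,q_n$ has valuation $z(V_{n-1})$. Indeed, all cofactors of the new column have valuation $z(V_{n-1})$, and the possible new columns generate $\OO^n$.

\medskip
\noindent\textbf{Four points.} Apply~\eqref{eq:weights} to $V_4$, and to $V_3$ extended by a monomial of $V_5$. We get
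\[
v(J_4)\le4a+\theta+e_4,\qquad v(J_4)\le4a+2\theta .
\]
The first bound plus half of the second gives $\frac32v(J_4)\le6a+2\theta+e_4$, as required.

\medskip
\noindent\textbf{Five points.} Apply~\eqref{eq:weights} to $V_5$, and to $V_4$ extended by a monomial of $V_6$. We get
\[
v(J_5)\le6a+2\theta+e_5,\qquad v(J_5)\le6a+3\theta+e_4 .
\]
The first bound plus a third of the second gives $\frac43v(J_5)\le8a+3\theta+E$, as required.

\medskip
For the remaining cases we need a conic and a cubic through $q_1,\ldots,q_5$. Let
\[
f=f_0X^2+f_1XY+f_2Y^2+\cdots
\]
be the determinant of the monomials of $V_6$ at $q_1,\ldots,q_5$ and a variable point. By Lemma~\ref{lem:lines} it is primitive. Its reduction is a smooth conic, since no three of the $\bar q_i$ are collinear. Also $v(f_2)=z(V_5)\le e_5$. By the same lemma there is $g\in\OO[X,Y]$ that vanishes at $q_1,\ldots,q_5$ and satisfies $g-X^3\in V_6$.

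\begin{lemma}\label{lem:cubic}
We can write $g=\ell f+t^\nu h$ with $0\le\nu\le2e_5$. Here $\ell,h\in\OO[X,Y]$ have degrees at most $1$ and $3$, and $\bar f$ does not divide $\bar h$.
\end{lemma}
\begin{proof}
Suppose that $g\equiv\ell f\pmod{t^\nu}$ with $\nu>2v(f_2)$, and let $\ell_1X+\ell_2Y$ be the linear part of $\ell$. Comparing the coefficients of $X^3$, $XY^2$ and $Y^3$ gives
\[
\ell_1f_0\equiv1,\qquad \ell_1f_2+\ell_2f_1\equiv0,\qquad \ell_2f_2\equiv0\pmod{t^\nu}.
\]
By the first congruence $\ell_1$ is a unit, and by the third $v(\ell_2)>v(f_2)$. The left side of the second then has valuation $v(f_2)<\nu$, a contradiction. So there is a largest $\nu\ge0$ for which such a congruence holds, and $\nu\le2v(f_2)$. Its maximality means that $\bar f$ does not divide $\bar h$.
\end{proof}

Note that $h$ also vanishes at $q_1,\ldots,q_5$.

\medskip
\noindent\textbf{Six points.} Put $u=z(V_6)$ and $u^*=z(V_6^*)$. By~\eqref{eq:weights},
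\[
v(J_6)\le8a+4\theta+u,\qquad v(J_6)\le9a+2\theta+u^* .
\]
Hence $\frac65v(J_6)\le10a+4\theta+\frac15(4u+2u^*)$. It remains to show that
\begin{equation}\label{eq:six}
4u+2u^*\le5e_5+5\hat e_6 .
\end{equation}

Let $g_2$ be the coefficient of $Y^2$ in $g$, and put
\[
F=f_2g-g_2f=f_2t^\nu h+(f_2\ell-g_2)f .
\]
This polynomial lies in $V_6^*$, vanishes at $q_1,\ldots,q_5$, and has $X^3$-coefficient $f_2$. These properties determine it. So, up to sign, it is the determinant of $V_6^*$ at $q_1,\ldots,q_5$ and a variable point. Thus $u=v(f(q_6))$ and $u^*=v(F(q_6))$, and both $f$ and $F$ are scalar multiples of elements of $K_5[x,y]$.

Put $w=v(f_2)+\nu\le3e_5$. Recall that $u\le e_6$, $u^*\le e_5+e_6$ and $e_5\le e_6\le\hat e_6$. If $u\le w$, then $4u+2u^*\le w+3e_6+2(e_5+e_6)$. If $u^*\le w$, then $4u+2u^*\le4e_6+6e_5$. In both cases~\eqref{eq:six} holds.

Otherwise $u,u^*>w$, and then $\bar f$ and $\bar h$ both vanish at $\bar q_6$. They have six distinct common zeros and no common component. By B\'ezout's theorem they meet transversally, so $\Jac(h,f)(q_6)$ is a unit. Consequently
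\[
\Jac(F,f)=f_2t^\nu\Jac(h,f)+f_2\,f\,\Jac(\ell,f)
\]
has valuation $w$ at $q_6$. This gives $\hat e_6\ge u+u^*-w$. Therefore $4u+2u^*\le2e_6+2\hat e_6+6e_5$, and~\eqref{eq:six} holds again.

\medskip
\noindent\textbf{Seven points.} Apply~\eqref{eq:weights} to $V_7$, and to $V_6$ extended by a monomial of $V_{10}$. We get
\[
v(J_7)\le11a+4\theta+z(V_7),\qquad v(J_7)\le11a+7\theta+e_6 .
\]
Hence $\frac{12}{11}v(J_7)\le12a+5\theta+z(V_7)+\frac1{11}e_6$. It remains to show that $z(V_7)+\frac1{11}e_6\le E$.

We always have $\dim T_0(V_7)\ge5$. Suppose that equality holds for some $s>\nu$. By Lemma~\ref{lem:pattern}, the primitive polynomials $f$ and $g$ then have positive type. By Lemma~\ref{lem:degree}, their values at all seven points have valuation at least $s$. So $\bar f$ and $\bar h$ have seven common zeros, which contradicts B\'ezout's theorem.

Thus the integrand in~\eqref{eq:defect} is at most $2$, and at most $1$ for $s>\nu$. By Lemma~\ref{lem:rank}, it is also at most $1$ for $s>e_6$ and is zero for $s>e_7$. We conclude that
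\[
z(V_7)\le e_7+\min(\nu,e_6)\le e_7+e_5+\tfrac12e_6 .
\]
So $z(V_7)+\frac1{11}e_6\le E$, which completes the proof of Theorem~\ref{thm:lower}. \qed

\end{document}
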